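# THE MINIMAL SIMULATION EFFORT TO ESTIMATE INPUT VARIANCE IN MONOTONE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many simulation runs are needed to estimate nonparametric input variance when the output is bounded and monotone in the inputs. A run uses $T$ draws from each of $m\le T$ input models and reveals only its output. Each model is fitted to $n$ observations in $\mathbb R^k$. The permitted error is a small fixed fraction of the largest possible variance. For fixed $k$, large $n$ and $T$, and data satisfying a regularity condition that is automatic for untied scalars, we prove that the minimal worst-case effort has exact order $\sqrt{m\log^k\min(n,T)}$. This holds for the total variance and also for all $m$ contributions together. The lower bound covers every adaptive procedure, and it is attained by resampling cells of ranks instead of single observations. In contrast, when $k\ge3$, every procedure based on exchangeable perturbations, including the bootstrap and subsampling, needs a worst-case effort growing at least polynomially in $\min(n,T)$.

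## 1 INTRODUCTION

The distributions that drive a stochastic simulation are usually fitted to finite data, so its output carries an error that further replications cannot remove. This error is known as input uncertainty; see Lam (2016) for a survey. Its standard summary is the input variance. The total determines how much a confidence interval must be widened, and the contributions of the individual input models indicate where more data would help.

There are two main routes to estimating it. One resamples the data and simulates from each resample (Cheng and Holland 1997; Song and Nelson 2015). With data size $n$, Lam and Qian (2022) show that the ordinary variance bootstrap needs more than order $n$ runs, and that subsampling makes the requirement independent of $n$. The other route estimates the gradient in the delta method. Lam and Qian (2019) do this by exchangeable random perturbation of the empirical weights. They relate their estimator to the infinitesimal jackknife for bagging (Efron 2014; Wager et al. 2014) and obtain consistency with $\omega(\sqrt n)$ runs. They also propose perturbing all models simultaneously, without analyzing its cost. Other work builds intervals without consistent variance estimation (Glynn and Lam 2018; RoyChowdhury and Lam 2026).

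The guarantees of Lam and Qian (2019, 2022) concern a fixed simulator. Their constants depend on the horizon $T$ and the number of models $m$, and their optimality statements compare tunings of one algorithm. They leave open how the effort must grow with the size of the system, and whether a different perturbation could do substantially better.

In this paper we answer both questions for bounded monotone simulators, a class that contains the queueing example of Lam and Qian (2019). We assume that only outputs are observed and that the inputs have fixed dimension $k$. The data must be untied and, if $k\ge2$, comparable to the product of their marginals. The variance, multiplied by $n$, is at most $T/4$, and we ask for additive error $\varepsilon T$. For small fixed $\varepsilon$, $m\le T$ and large $\min(n,T)$, we prove the following.

1. Order $\sqrt{m\log^k\min(n,T)}$ runs suffice to estimate the total and all $m$ contributions (Theorem 1).
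2. No procedure achieves a smaller order for either task (Theorem 2). In particular, the best dependence on $m$ that simultaneous perturbation can deliver is $\sqrt m$.
3. Exchangeable perturbations need at least order $\sqrt m\,\min(T,n/\log n)^{1/2-1/k}$ runs when $k\ge3$, however their outputs are processed (Theorem 3).

To our knowledge, no published result determines this effort or gives such a separation.

Several ingredients have precedents. Geometric binning of monotone functions goes back to Birgé (1987); Acharya et al. (2015) give a multivariate version. Our nested layout follows Lam and Qian (2022), and our search among models is a form of sequential bifurcation (Bettonvil and Kleijnen 1997). The lower bounds exploit the square-root scaling of goodness-of-fit tests (Paninski 2008) through a statistic of energy type (Székely and Rizzo 2013). They handle adaptivity by computing divergences under a common null, as in Arias-Castro (2012). The use of incomparable boxes in Theorem 3, and its exponent, parallel the analysis of isotonic regression by Han et al. (2019).

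## 2 SETTING AND OVERVIEW OF THE ARGUMENT

There are $m$ independent input models $F_1,\dots,F_m$ on $\mathbb R^k$. Each is observed through $n\ge2$ data points with empirical distribution $\hat F_i$. Vectors are ordered coordinatewise.

**Assumption 1** (Monotone simulator) A run driven by $G=(G_1,\dots,G_m)$ draws independent inputs $X_{it}\sim G_i$ for $i\le m$ and $t\le T$. It returns $Y\in[0,1]$, possibly using internal random numbers. The function $h(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$ is nondecreasing in every coordinate.

A waiting-time tail probability in a single-server queue is an example with $m=2$ and $k=1$, once the interarrival times are negated. Vector inputs arise when the service times of a job at $k$ tandem stations are recorded together.

Write $\psi(G)=E_G[h]$. Its influence function at $P=(P_1,\dots,P_m)$ is the derivative as $P_i$ moves toward a point mass at $x$:

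$$IF_i(x;P)=\sum_{t=1}^T\big(E_P[h\mid X_{it}=x]-\psi(P)\big).$$

It is nondecreasing in $x$ and bounded by $T$ in absolute value. Our targets are

$$\sigma_i^2=Var_{\hat F_i}\big(IF_i(X;\hat F)\big),\qquad \sigma_I^2=\sum_{i\in I}\sigma_i^2,\qquad \sigma^2=\sum_{i=1}^m\sigma_i^2 .$$

The first is quantity (1) of Lam and Qian (2019), and $\sigma^2/n$ is the delta-method input variance. For independent variables $X_a$, orthogonality gives

$$\sum_a Var(E[f\mid X_a])\le Var(f).\tag{1}$$

With Cauchy–Schwarz this yields $\sigma^2\le T\,Var(h)\le T/4$. Order $T$ is attained, for example, by the probability that a long sum of inputs exceeds its mean.

A *procedure* with budget $N$ chooses distributions $G^1,\dots,G^N$ and observes the output of one fresh run from each. Each choice may depend on the data, on earlier outputs and on random numbers. It is *$\varepsilon$-accurate for the total* if, for every simulator satisfying Assumption 1, $|\hat\sigma^2-\sigma^2|\le\varepsilon T$ with probability at least $3/4$. It is *$\varepsilon$-accurate for the contributions* if the same holds for $\max_i|\hat\sigma_i^2-\sigma_i^2|$. The data are held fixed in these definitions.

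A box is a product of $k$ intervals. Let $\pi_i$ be the product of the $k$ marginals of $\hat F_i$.

**Assumption 2** (Regular data) No data set has ties in any coordinate. For a constant $\Lambda\ge1$,

$$\Lambda^{-1}\pi_i(Q)\le\hat F_i(Q)\le\Lambda\pi_i(Q)$$

for every $i$ and every box $Q$ with $\max\{\hat F_i(Q),\pi_i(Q)\}\ge\Lambda(\log n)/n$.

For $k=1$ the display holds with $\Lambda=1$. For general $k$ it holds with high probability when the copula density is bounded above and below:

**Lemma 1** Suppose each $F_i$ has continuous marginals, and a density in $[\Lambda_0^{-1},\Lambda_0]$ with respect to their product. Then i.i.d. data satisfy Assumption 2 with probability at least $1-m/n^2$, for some $\Lambda$ depending only on $k$ and $\Lambda_0$.

Lemmas 1–5 are proved in the Appendix. Throughout, $c$ and $C$ are positive constants depending only on $k$ and $\Lambda$, and $a\asymp b$ means $cb\le a\le Cb$. Thresholds for "large" and "small" also depend only on $k$ and $\Lambda$.

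The square root has a simple explanation. Divide the data into $d$ cells, and shift the expected count of each cell within a run by $\pm\delta$ standard deviations, with random signs. The mean output moves by about $\delta$, which takes $\delta^{-2}$ runs to measure. A single run, however, can notice the perturbation once $d\delta^2$ exceeds $\sqrt d$, and its response then need not reflect the derivative. This suggests an effort of $\sqrt d$. Section 3 shows that monotonicity allows $d\asymp m\log^k\min(n,T)$. Section 4 shows that a monotone simulator can carry out the detection.

## 3 PERTURBATION MOTIVATED FROM MONOTONICITY

In this section we group the data by rank, bound the bias from resampling the groups, and derive the overall effort.

### 3.1 Rank Cells

Fix $0<\eta\le1/(2k)$ and one data set. For a point whose coordinates have ranks $r_1,\dots,r_k$, put

$$u_j=\frac{r_j-1/2}{n},\qquad a_j=\Big\lfloor\frac1\eta\log\frac{u_j}{1-u_j}\Big\rfloor .$$

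Let $Q_a$ be the set of points with index $a\in\mathbb Z^k$. Let $\beta_l$ be the length of the interval of values $u\in(0,1)$ that receive index $l$, and put $p_a=\prod_j\beta_{a_j}$. For a large constant $C_0$, define

$$\tau_1=\Big(\frac{\eta^{k+1}}{mT}\Big)^2,\qquad \tau_2=\frac{C_0\log n}{n},\qquad\tau=\max(\tau_1,\tau_2).$$

Each $Q_a$ with $p_a\ge\tau$ is a *core cell*. The remaining points form one cell if $\tau_1>\tau_2$, and singleton cells otherwise. Let $\tilde\sigma_i^2$ be the variance of $IF_i(\cdot;\hat F)$ after it is averaged within each cell.

**Lemma 2** Under Assumptions 1 and 2, each data set has at most $C\eta^{-k}\log^k\min(n,mT/\eta)$ cells, and

$$0\le\sigma_i^2-\tilde\sigma_i^2\le C\eta\,(\sigma_i^2+T/m).$$

Thus one partition, chosen before any simulation, serves all monotone simulators.

### 3.2 Connection to Bagging

A *cell resample* of size $s$ draws $s$ data points with replacement, and then spreads the resulting mass of each cell uniformly over that cell. This is ordinary resampling for a simulator whose inputs are cell labels and which picks the points within cells internally. The influence function of that simulator is the cell average of $IF_i$, so its input variances are the $\tilde\sigma_i^2$.

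**Lemma 3** Let $P_1,\dots,P_m$ have $d$ support points in total, and let $h$ take values in $[0,1]$. Let $G_i$ be independent empirical distributions of $s=RT$ draws from $P_i$, where $R$ is a positive integer. Then

$$\Big|s\,Var(\psi(G))-\sum_iVar_{P_i}(IF_i(X;P))\Big|\le\frac{6T\sqrt d}{R},\qquad E\big(\psi(G)-E\psi(G)\big)^4\le\frac1{R^2}.$$

The proof passes through the influence function of the bagged measure $E\psi(G)$. For one model with singleton cells, its variance is estimator (3) of Lam and Qian (2019).

### 3.3 Estimation Procedure and Overall Effort

Algorithm 1 estimates $\sigma_I^2$ for any set $I$ of models.

> **Algorithm 1** Cell Perturbation
>
> Parameters: $I,\eta,B,R$. Set $s=RT$.
>
> For $b=1,\dots,B$:
>
> 1. Form $G$ from independent cell resamples of size $s$ for the models in $I$, keeping $G_i=\hat F_i$ for the others. Form an independent copy $G'$.
> 2. Let $D_b$ be the mean of $R$ runs from $G$ minus the mean of $R$ runs from $G'$.
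> 3. Compute $D_b'$ in the same way, from new runs with the same $G$ and $G'$.
>
> Output $\hat\sigma_I^2=\frac{s}{2B}\sum_{b}D_bD_b'$.

**Theorem 1** (Sufficient effort) Let Assumption 2 hold, let $0<\varepsilon\le1/2$, and put $L=\log\min(n,mT/\varepsilon)$. Algorithm 1 can be tuned to be $\varepsilon$-accurate for the total with

$$N\le C\varepsilon^{-3-k/2}\sqrt{mL^k}.$$

An adaptive sequence of calls to it is $\varepsilon$-accurate for both the total and the contributions with $N\le C\varepsilon^{-4-k/2}\log(1/\varepsilon)\sqrt{mL^k}$.

*Proof.* Put $\Delta=\psi(G)-\psi(G')$. Given $G$ and $G'$, the variables $D_b,D_b'$ are independent, with mean $\Delta$ and variance at most $1/(2R)$. Hence $E\hat\sigma_I^2=s\,Var(\psi(G))$. Apply Lemma 3 to the cell labels of the models in $I$, integrating out the other models. Together with Lemma 2, this gives

$$|E\hat\sigma_I^2-\sigma_I^2|\le C\eta T+\frac{6T\sqrt d}{R},\qquad Var(\hat\sigma_I^2)\le\frac{s^2}{4B}E\Big(\Delta^2+\frac1{2R}\Big)^2\le\frac{9T^2}{B},$$

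where $d$ counts the cells of the models in $I$. Take $\eta=c\varepsilon$, $R=\lceil C\sqrt d/\varepsilon\rceil$ and $B=\lceil C/\varepsilon^2\rceil$. By Chebyshev's inequality, the error is at most $\varepsilon T/3$ with probability at least $3/4$. The cost is $4BR\le C\varepsilon^{-3-k/2}\sqrt{|I|L^k}$, which proves the first claim.

For the second, start at depth $0$ with $I=\{1,\dots,m\}$. At depth $j$, estimate each current $\sigma_I^2$ by the median of $\lceil C(j+\log(1/\varepsilon))\rceil$ calls. Its error then exceeds $\varepsilon T/3$ with probability at most $\varepsilon2^{-j}/40$. If the estimate is at most $2\varepsilon T/3$, report zero for all models in $I$. Otherwise retain $I$, reporting the estimate if $I$ is a singleton and halving $I$ if not. Abort if more than $1/\varepsilon$ sets are retained at one depth.

At most $2/\varepsilon$ sets are examined per depth, so all errors are at most $\varepsilon T/3$ with probability at least $9/10$. On this event, discarded sets have $\sigma_I^2\le\varepsilon T$. Retained sets have $\sigma_I^2>\varepsilon T/3$, so $\sigma^2\le T/4$ rules out aborting. The estimate at depth $0$ serves for the total. Sets at depth $j$ have at most $2m2^{-j}$ elements, and summing their costs gives the bound. ∎

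## 4 LOWER BOUNDS ON THE SIMULATION EFFORT

In this section we construct monotone simulators that hide part of their sensitivity whenever the perturbation is large. One construction yields both lower bounds.

### 4.1 A Monotone Simulator That Detects Perturbations

Let $P_i$ be a reference distribution on $\mathcal X_i\subseteq\mathbb R^k$, and consider runs driven by distributions on these sets. In this subsection, input variances are evaluated at $P$. Split the inputs of a run into three blocks, each with $T'=\lfloor T/3\rfloor$ draws per model, and ignore any remainder.

Call $Q\subseteq\mathcal X_i$ *admissible* if $p=P_i(Q)\in[1/T',1/2]$. If $N_Q$ counts the draws of model $i$ in one block that fall in $Q$, define

$$z_Q=\frac{N_Q-T'p}{\sqrt{T'p}},\qquad\mu_Q(G)=E_G[z_Q]=\sqrt{T'}\,\frac{G_i(Q)-p}{\sqrt p}.$$

Put $\phi(\mu)=\min(\mu^2,|\mu|)$, and let $\mathrm{cl}(z)$ be $z$ clipped to $[-\kappa,\kappa]$.

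**Lemma 4** There is a universal $\kappa$ such that the following holds for admissible $Q$. Write $\mu=\mu_Q(G)$ and $b(\mu)=E_G[\mathrm{cl}(z_Q)]-E_P[\mathrm{cl}(z_Q)]$. Then $|b(\mu)|\le\min(|\mu|,2\kappa)$, $b'(0)\ge1/2$, and

$$\int\big(\Pr\nolimits_G(z_Q\le t)-\Pr\nolimits_P(z_Q\le t)\big)^2dt\ge c\,\phi(\mu).$$

For each $i$, let $\mathcal Q_i$ be a family of disjoint admissible sets, with $d\ge1$ sets in total. Suppose that bounded functions $\lambda_i$ satisfy

$$\lambda_i(x')-\lambda_i(x)\ge\sum_{Q\in\mathcal Q_i}\frac{|1_Q(x')-1_Q(x)|}{\sqrt{P_i(Q)}}\quad\text{for all }x\le x'\text{ in }\mathcal X_i.\tag{2}$$

Define

$$V=d+\sum_iVar_{P_i}(\lambda_i),\qquad H(G)=\sum_i\sum_{Q\in\mathcal Q_i}\phi(\mu_Q(G)).$$

Here $H$ measures the size of a perturbation. Condition (2) lets an increasing statistic dominate a goodness-of-fit statistic on these sets.

**Lemma 5** Under (2), there are nondecreasing $\{0,1\}$-valued functions $h^-\le h^+$ of the first two blocks such that $\gamma(G)=E_G[h^+-h^-]$ satisfies

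$$\gamma(P)\ge\tfrac12,\qquad\gamma(G)^2H(G)\le C\sqrt V\quad\text{for every }G.$$

We let the third block choose between $h^-$ and $h^+$. Its effect on the mean output is then multiplied by $\gamma(G)$. Call $U\subseteq\mathcal X_i$ an *upper set* if $1_U$ is nondecreasing.

**Lemma 6** Assume (2), and let $\varepsilon$ be small. There is a monotone simulator, with expectation $E_0$, such that every procedure that is $\varepsilon$-accurate for the total or for the contributions satisfies

$$\sum_{r=1}^NE_0\big[\gamma(G^r)^2\min\{1,\mu_U(G^r)^2\}\big]\ge\frac c\varepsilon\tag{3}$$

for every admissible upper set $U$ of every model.

*Proof.* Let $U\subseteq\mathcal X_i$ have mass $p$, and compute $z_U$ from the third block. For $\theta,\alpha\in[0,1]$ put

$$\rho_\theta=\frac12+\theta\,\frac{\mathrm{cl}(z_U)-E_P[\mathrm{cl}(z_U)]}{4\kappa},\qquad h_\theta=\frac12+\frac\alpha4\big((1-\rho_\theta)h^-+\rho_\theta h^+\big).$$

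Since $\rho_\theta\in[0,1]$, the function $h_\theta$ is nondecreasing in the first two blocks. It is nondecreasing in the third because $\rho_\theta$ is and $h^+\ge h^-$. Where necessary, extend it to all inputs by taking the supremum of its values at smaller arguments, with value $0$ if there are none. Let the output be Bernoulli with mean $h_\theta$. The simulator $h_0$ does not depend on $U$, and it defines $E_0$.

By independence of the blocks,

$$\psi_\theta(G)=\psi_0(G)+\frac{\alpha\theta}{16\kappa}\,\gamma(G)\,b(\mu_U(G)).\tag{4}$$

Since $b(0)=0$, only the influence function of model $i$ depends on $\theta$. It changes by

$$\frac{\alpha\theta}{16\kappa}\,\gamma(P)\,b'(0)\sqrt{T'}\,\frac{1_U(x)-p}{\sqrt p}.$$

Hence $\sigma_i^2$ is a quadratic in $\theta$ with leading coefficient at least $c\alpha^2T$. Its second difference at $0,\frac12,1$ shows that some $\theta\in\{\frac12,1\}$ changes both $\sigma_i^2$ and $\sigma^2$ by at least $c\alpha^2T$ from their values at $\theta=0$. Choose $\alpha^2=C\varepsilon\le1$ so that this change exceeds $2\varepsilon T$.

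Accuracy now forces the laws of the procedure's history under $h_0$ and $h_\theta$ to be at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. All output means lie in $[1/2,3/4]$, so the chain rule bounds this divergence by

$$\frac{16}3\sum_rE_0\big(\psi_\theta(G^r)-\psi_0(G^r)\big)^2 .$$

Equation (4) and Lemma 4 give (3). ∎

### 4.2 Arbitrary Procedures

**Theorem 2** (Necessary effort) Let Assumption 2 hold, let $M=\min(n,T)$ be large, and let $\varepsilon$ be small. Every procedure that is $\varepsilon$-accurate for the total or for the contributions has

$$N\ge c\,\varepsilon^{-1}\sqrt{m\log^kM}.$$

For $F$ as in Lemma 1, the same bound holds for estimating the input variances at $F$ instead of $\hat F$, even when $F$ is known.

*Proof.* Take $P=\hat F$, $\mathcal X_i=\mathbb R^k$ and $J=\lfloor(\log_2M)/(2k)\rfloor$. For each model, cut every coordinate axis just below its $\lfloor n2^{-j}\rfloor$ largest data values, for $j=1,\dots,J$. This partitions $\mathbb R^k$ into boxes $S_a$, indexed in increasing order by $a\in\{0,\dots,J\}^k$. Write $|a|=\sum_ja_j$, and define the upper sets $U_a=\bigcup_{a'\ge a}S_{a'}$. Since $2^{-|a|}\ge M^{-1/2}$, Assumption 2 gives

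$$P_i(S_a)\asymp P_i(U_a)\asymp2^{-|a|}.$$

For $a\ne0$ both sets lie in the upper half of some marginal, so both are admissible.

Let $\mathcal Q_i=\{S_a:a\ne0\}$, and let $\lambda_i=C2^{|a|/2}$ on each $S_a$. An upward move into a different box raises $|a|$ by at least one, so (2) holds for large $C$. Moreover $V\asymp d\asymp m\log^kM$.

We have $\mu_{U_a}=\sum_{a'\ge a}w_{aa'}\mu_{S_{a'}}$, where

$$w_{aa'}=\sqrt{P_i(S_{a'})/P_i(U_a)}\le C2^{-|a'-a|/2}.$$

This matrix has bounded row and column sums, so it is bounded on both $\ell_1$ and $\ell_2$. Split the vector $(\mu_{S_a})$ into its entries of modulus at most one and the rest. The inequality $\min\{1,(x+y)^2\}\le2x^2+2|y|$ then gives, for every $G$,

$$\sum_i\sum_{a\ne0}\min\{1,\mu_{U_a}(G)^2\}\le C\,H(G).$$

Sum (3) over these $d$ upper sets and apply Lemma 5. We obtain $cd/\varepsilon\le CN\sqrt d$, as required.

For the last claim, take $P=F$ and cut at the true marginal quantiles. The simulators then do not depend on the data, which we treat as part of the procedure's random numbers. ∎

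If $m\le T$ and $\varepsilon$ is fixed, the quantity $L$ in Theorem 1 has order $\log M$. The two theorems therefore identify the minimal effort as $\Theta\big(\sqrt{m\log^k\min(n,T)}\big)$.

### 4.3 Exchangeable Perturbations

Call a procedure *exchangeable* if each $G^r$ is supported on the data and, for every simulator, the law of its weights is invariant under permutations within each data set. Different runs may be dependent, and the final estimate may be any function of the data and the history. This covers the general scheme of Lam and Qian (2019) with any step size and score function. It also covers the nested bootstrap, subsampling, the Bayesian bootstrap, and extrapolation across resample sizes.

**Theorem 3** (Cost of exchangeability) Let Assumption 2 hold with $k\ge3$, let $M_0=\min(T,n/\log n)$ be large, and let $\varepsilon$ be small. Every exchangeable procedure that is $\varepsilon$-accurate for the total or for the contributions has

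$$N\ge c\,\varepsilon^{-1}\sqrt m\,M_0^{1/2-1/k}.$$

*Proof.* Take $P=\hat F$, and let $\mathcal X_i$ be the $i$-th data set. Put $n_0=\lceil4n/M_0\rceil$ and $p=n_0/n\asymp1/M_0$. Every set of $n_0$ points is admissible.

Cut each axis into $K=\lfloor cM_0^{1/k}\rfloor$ intervals whose numbers of data values differ by at most one. For small $c$, Assumption 2 places at least $2n_0$ points in each of the $K^k$ boxes. The *height* of a box is the sum of its interval indices. Some height $t$ is shared by $w\ge K^{k-1}/k$ boxes, and points in different boxes of that height are incomparable.

Let $U_i$ consist of the $n_0$ points with largest coordinate sums; it is an upper set. In each box of height $t$, form a *group* from the $n_0$ points outside $U_i$ with smallest coordinate sums. Let $\mathcal Q_i$ consist of $U_i$ and these $w$ groups. Define $\sqrt p\,\lambda_i$ to be $3$ on $U_i$, $1$ on the groups, $0$ on the other points of height below $t$, and $2$ elsewhere.

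The function $\lambda_i$ is nondecreasing, since a point below a group member either belongs to the same group or has value $0$. For comparable points, the sum in (2) has no nonzero term if their values agree, one if their values differ by one, and at most two otherwise. Thus (2) holds, with $V\le CmM_0$.

Swapping the points of $U_i$ with those of a group leaves $H$ unchanged. By exchangeability, with $0/0=0$, every run satisfies

$$\sum_iE_0\frac{\phi(\mu_{U_i}(G^r))}{H(G^r)}=\frac1{w+1}\sum_i\sum_{Q\in\mathcal Q_i}E_0\frac{\phi(\mu_Q(G^r))}{H(G^r)}\le\frac1{w+1}.$$

Lemma 5 gives $\gamma^2\min\{1,\mu_{U_i}^2\}\le C\sqrt V\,\phi(\mu_{U_i})/H$. Summing (3) over $U_1,\dots,U_m$ therefore yields $cm/\varepsilon\le CN\sqrt{mM_0}/w$. Since $w\ge cM_0^{1-1/k}$, the claim follows. ∎

For example, take one trivariate input model, $T\le n/\log n$ and small fixed $\varepsilon$. Algorithm 1 uses $O(\log^{3/2}T)$ runs, whereas every exchangeable procedure needs $\Omega(T^{1/6})$. An exchangeable scheme that probes the extreme observations must disturb the central ones equally finely, and a monotone simulator can detect that disturbance.

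## 5 CONCLUSION

For bounded monotone simulators with regular data and $m\le T$, we have determined the order of the effort needed to estimate input variance to a small fixed fraction of its largest value. Resampling rank cells attains this order, and for $k\ge3$ no exchangeable perturbation does.

The bounds are worst-case statements about procedures that observe only outputs, and the hard simulators are purpose-built. The upper and lower bounds do not match in their dependence on $\varepsilon$. They therefore do not settle relative accuracy when $\sigma^2$ is much smaller than $T$, as for a late customer's waiting time in a stable queue. We also make no claim that the exponent in Theorem 3 is sharp.

## APPENDIX: PROOFS OF LEMMAS 1–5

### A.1 Proof of Lemma 1

Drop the model index. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). For a class of sets with shatter coefficient $S(\cdot)$, each of

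$$\sup_Q\frac{F(Q)-\hat F(Q)}{\sqrt{F(Q)}}\qquad\text{and}\qquad\sup_Q\frac{\hat F(Q)-F(Q)}{\sqrt{\hat F(Q)}}$$

exceeds $t$ with probability at most $4S(2n)e^{-nt^2/4}$. For boxes, $S(2n)\le(2n+1)^{2k}$. Take $t^2=C_k(\log n)/n$ with $C_k$ large. With probability at least $1-n^{-2}$, all boxes satisfy $F\le2\hat F+t^2$ and $\hat F\le2F+t^2$. The two masses are then within a factor $4$ whenever either is at least $2t^2$.

Suppose $\max\{\hat F(Q),\pi(Q)\}\ge\Lambda(\log n)/n$ with $\Lambda$ large. Each side of $Q$ has empirical marginal mass at least this maximum. Hence $\pi(Q)$ is within a factor $4^k\Lambda_0$ of $F(Q)$. It follows that $\max\{F(Q),\hat F(Q)\}\ge2t^2$, so $\pi(Q)$ is within a factor $4^{k+1}\Lambda_0$ of $\hat F(Q)$. Ties have probability zero, and a union bound over the models finishes the proof. ∎

### A.2 Proof of Lemma 2

Drop the model index. Put $L'=1+\max\{0,\log(1/\tau)\}$, so that $L'\le C\log\min(n,mT/\eta)$. Also put $\bar u_j=\min(u_j,1-u_j)$. The logistic density is at most $e^{-|x|}$, and its logarithm is $1$-Lipschitz. Therefore

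$$e^{-\eta}\le\beta_{l+1}/\beta_l\le e^\eta,\qquad\beta_l\le e^{-\eta|l|},\qquad\beta_{a_j}\ge\eta\bar u_j/4 .$$

The second inequality shows that there are at most $(2L'/\eta)^k$ core cells.

*Points outside the core.* By the third inequality, such a point has $\prod_j\bar u_j<\theta:=(4/\eta)^k\tau$. Put $J=\lfloor\log_2(1/\theta)\rfloor-k$, and suppose $J\ge0$. Then there are nonnegative integers $l_j$ with sum $J$ such that $\bar u_j\le2^{-l_j}$ for all $j$. These points are thus covered by at most $2^k(J+1)^{k-1}$ boxes, each of $\pi$-mass at most $2^{k-J}\le C\theta$. Assumption 2 and $\theta\ge\tau_2$ give

$$\hat F(\text{points outside the core})\le C\eta^{-k}\tau(L')^{k-1}.\tag{5}$$

This bound is trivial if $J<0$.

If $\tau_1\le\tau_2$, then $\log n\le C\log(mT/\eta)$. By (5) there are at most $C\eta^{-k}(L')^{k-1}\log n$ singletons, which is within the claimed count, and they cause no error. If $\tau_1>\tau_2$, approximate $IF$ by zero on the one extra cell. By (5), the squared error there is at most $CT^2\eta^{-k}\sqrt{\tau_1}=C\eta T/m$.

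*Core cells.* For large $C_0$, the condition $p_a\ge\tau/6$ implies that every $\beta_{a_j}\ge2/n$. It then gives $\hat F(Q_a)\asymp p_a$ by Assumption 2. Let $v\ge0$ be nondecreasing, and for such $a$ let $v_a$ be its minimum on $Q_a$. Put $w_a=\max(p_a-\tau/2,0)$ and $\mathbf 1=(1,\dots,1)$.

If $w_a>0$, then $p_{a+\mathbf1}\ge\tau/6$, and each point of $Q_{a+\mathbf 1}$ dominates each point of $Q_a$. Hence $(v-v_a)^2\le v_{a+\mathbf1}^2-v_a^2$ on $Q_a$. Also $w_a\ge p_a/2$ on the core, and $|w_{a-\mathbf1}-w_a|\le C\eta p_a$ everywhere. Summation by parts yields

$$
\begin{aligned}
\sum_{\text{core }a}\int_{Q_a}(v-v_a)^2d\hat F&\le C\sum_{a:\,w_a>0}w_a\,(v_{a+\mathbf1}^2-v_a^2)\\
&=C\sum_{a:\,p_a\ge\tau/6}(w_{a-\mathbf1}-w_a)\,v_a^2\le C\eta\int v^2d\hat F .
\end{aligned}
$$

The same holds for nonincreasing $v\ge0$, with $-\mathbf1$ in place of $\mathbf 1$. Apply these bounds to the positive and negative parts of $IF$. We obtain a function that is constant on cells and has squared distance at most $C\eta(\sigma_i^2+T/m)$ from $IF$ in $L^2(\hat F)$. Averaging within cells is an orthogonal projection, so the smallest such squared distance is $\sigma_i^2-\tilde\sigma_i^2$. ∎

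### A.3 Proof of Lemma 3

Let $Z_{i1},\dots,Z_{is}$ be the *pool* of draws that defines $G_i$. Norms and standard deviations of functions attached to model $i$ are taken under $P_i$. Put

$$IF_i^s(x)=s\big(E[\psi(G)\mid Z_{i1}=x]-E\psi(G)\big),\qquad\sigma_s^2=\sum_i\|IF_i^s\|^2 .$$

*Step 1: comparing influence functions.* Fix centered functions $v_i$ with $\sum_i\|v_i\|^2=1$. Let each input position $a=(i,t)$ independently take a uniformly chosen member of its pool with probability $\theta$, and a fresh draw from $P_i$ otherwise. Let $S$ be the sum of the values of $v_i$ over all fresh draws and all pool members used, counting each member once. Then $ES=0$ and $ES^2\le T$. The function $\chi(\theta)=E[h(\mathbf X)S]$ satisfies

$$\chi(0)=\sum_i\langle IF_i,v_i\rangle,\qquad\chi(1)=\sum_i\langle IF_i^s,v_i\rangle,\qquad|\chi|\le\sqrt T/2 .$$

Let $\mathcal F$ record which positions use the pools, which members they choose, and the values of those members. Let $s_i\le T$ be the number of used members in pool $i$, and put

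$$\Gamma_i(g)=\sum_{j\text{ used}}\big(g(Z_{ij})-E_{P_i}g\big).$$

By Cauchy–Schwarz, $|\Gamma_i(g)|\le W_i\,\mathrm{sd}(g)$, where $W_i^2=\sum_x\Gamma_i(1_{\{x\}})^2/P_i(x)$. Given the choices of members, $EW_i^2\le Td_i$, where $d_i$ is the support size of $P_i$.

For a fresh position $a=(i,t)$, define

$$g_a(x)=E[hS\mid\mathcal F,X_a=x],\qquad f_a(x)=E[h\mid\mathcal F,X_a=x].$$

Switch this position to its pool. Choosing an unused member leaves the conditional law of $(\mathbf X,S)$ unchanged. Choosing a used member $j$, which has probability $1/s$, changes the conditional mean of $hS$ to $(g_a-v_if_a)(Z_{ij})$. Differentiating the Bernoulli probabilities therefore gives

$$\chi'(\theta)=\frac1{s(1-\theta)}\,E\sum_{a\text{ fresh}}\Big(\Gamma_i(g_a-v_if_a)-s_i\,Cov_{P_i}(v_i,f_a)\Big).$$

All sums below are over fresh positions. By (1) and $0\le f_a\le1$,

$$E\sum\mathrm{sd}(g_a)^2\le T,\qquad\sum\mathrm{sd}(v_if_a)^2\le T,\qquad\sum\mathrm{sd}(f_a)^2\le\tfrac14 .$$

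In addition, $E\sum W_i^2\le(1-\theta)T^2d$ and $E\sum\|v_i\|^2=(1-\theta)T$. Cauchy–Schwarz now gives

$$|\chi'(\theta)|\le\frac{5\,T^{3/2}\sqrt d}{2s\sqrt{1-\theta}} .$$

Integrate over $\theta$ and maximize over $(v_i)$. The vectors $(IF_i^s)$ and $(IF_i)$ are within distance $5\sqrt{Td}/R$, and both have norm at most $\sqrt T/2$. Hence $|\sigma_s^2-\sum_i\|IF_i\|^2|\le5T\sqrt d/R$.

*Step 2: higher-order terms.* Let $J$ list the members chosen when $\theta=1$, so that $\psi(G)=E_J[h(Z_J)]$. Consider the Hoeffding decomposition in the pool variables. The first-order terms of $\psi(G)$ have total variance $\sigma_s^2/s$.

The component $h_{J,D}$ of $h(Z_J)$ indexed by a set $D$ of members vanishes unless $J$ uses all of $D$. For $|D|\ge2$, this event has probability at most $(T/s)^2=R^{-2}$. By Cauchy–Schwarz,

$$\sum_{|D|\ge2}E_Z\big(E_J\,h_{J,D}\big)^2\le R^{-2}E_J\,Var_Z(h(Z_J))\le\frac1{4R^2}.$$

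Thus $0\le s\,Var(\psi(G))-\sigma_s^2\le T/(4R)$. With Step 1 this proves the first claim.

*Step 3: the fourth moment.* We use the blocking argument of Hoeffding (1963); see also Zhou et al. (2021). Given a list of $T$ values per model, draw $J$ and replace its distinct members, in order of first use, by the entries of the list. Let $\bar h\in[0,1]$ be the resulting mean of $h$.

Permute each pool uniformly and cut the pools into $R$ such lists. Given the pools, $\bar h$ evaluated on each list has mean $\psi(G)$. Unconditionally, the lists are i.i.d. By Jensen's inequality, the fourth central moment of $\psi(G)$ is at most that of an average of $R$ i.i.d. variables in $[0,1]$. This is at most $3/(16R^2)+1/(4R^3)\le R^{-2}$. ∎

### A.4 Proof of Lemma 4

Put $g=G_i(Q)$ and $D(t)=\Pr_P(z_Q\le t)-\Pr_G(z_Q\le t)$. Binomial laws increase stochastically with $g$. So $D$ has the sign of $\mu$, and $|D|$ increases pointwise as $\mu$ moves away from zero. The identities $\mu=\int D$ and $b=\int_{-\kappa}^\kappa D$ give the first claim. Note also that $Var_G(z_Q)=(1-g)g/p\le1+|\mu|$.

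Suppose $|\mu|\le1/2$. Then $g/p\in[1/2,3/2]$, so $Var_G(z_Q)\ge1/8$ and $E_G[z_Q^4]$ is bounded by a universal constant. Differentiating the binomial likelihood and using $|z-\mathrm{cl}(z)|\le z^2/\kappa$, we get

$$b'(\mu)=\frac{Cov_G(\mathrm{cl}(z_Q),z_Q)}{Var_G(z_Q)}\ge1-\frac{\sqrt{8E_G[z_Q^4]}}{\kappa}\ge\frac12$$

for large $\kappa$. Hence $\int D^2\ge b^2/(2\kappa)\ge\mu^2/(8\kappa)$.

For $|\mu|\ge1/2$, pointwise monotonicity gives $\int D^2\ge1/(32\kappa)$. For $|\mu|\ge100$, Chebyshev's inequality gives $|D|\ge1/2$ between $\mu/3$ and $2\mu/3$, so $\int D^2\ge|\mu|/12$. These three bounds prove the last claim. ∎

### A.5 Proof of Lemma 5

From the first block define

$$y_Q(t)=1\{z_Q\le t\}-\Pr\nolimits_P(z_Q\le t),$$

and regard $y=(y_Q)$ as an element of $L^2(\mathbb R)^d$. Define $y'$ likewise from the second block. Put

$$q=\langle y,y'\rangle,\qquad\ell=\frac1{\sqrt{T'}}\sum_i\sum_{t\le2T'}\big(\lambda_i(X_{it})-E_{P_i}\lambda_i\big).$$

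Since $|y_Q|,|y'_Q|\le1$, raising one input changes $q$ by at most the sum of the absolute changes in the $z_Q$. By (2), this is at most the increase in $\ell$. Hence $\ell+q$ and $\ell-q$ are both nondecreasing. For $t_0>0$, set

$$h^+=1\{\ell-q>-t_0\},\qquad h^-=h^+\cdot1\{\ell+q\ge t_0\}.$$

These functions are nondecreasing, and $h^+-h^-=1\{q+|\ell|<t_0\}$.

Under $G$, let $y$ have mean $\nu$ and covariance operator $\Sigma$. Independence of the blocks and Lemma 4 give

$$e:=E_G[q]=\|\nu\|^2\ge cH,\qquad Var_G(q)=\mathrm{tr}\,\Sigma^2+2\langle\nu,\Sigma\nu\rangle .$$

Put

$$t_Q=E_G\|y_Q-\nu_Q\|^2=\tfrac12E_G|z_Q-z_Q'|\le\sqrt{1+|\mu_Q|}.$$

For disjoint sets of the same model, one count decreases stochastically as the other increases. Counts from different models are independent. Thus $Cov_G(y_Q(t),y_{Q'}(t'))\le0$ whenever $Q\ne Q'$.

For $f\ge0$ it follows that $\langle f,\Sigma f\rangle\le\sum_Qt_Q\|f_Q\|^2$. Splitting a general $f$ into positive and negative parts gives $\Sigma\preceq2\,\mathrm{diag}(t_Q)$. Since $|\mu|\le1+\phi(\mu)$,

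$$\mathrm{tr}\,\Sigma^2\le2\sum_Qt_Q^2\le2(2d+H),\qquad\langle\nu,\Sigma\nu\rangle\le2e\sqrt{2+H}.$$

Therefore $Var_G(q)\le C(d+e^{3/2})$.

At $G=P$ we have $e=0$, so $E_P[q^2+\ell^2]\le CV$. Taking $t_0$ to be a large constant multiple of $\sqrt V$ gives $\gamma(P)\ge1/2$.

Finally, consider any $G$. If $e\le2t_0$, then $\gamma^2H\le Ce\le C\sqrt V$. Otherwise Chebyshev's inequality gives $\gamma\le\Pr_G(q<e/2)\le C(d+e^{3/2})/e^2$. Since $d\le V$ and $e>\sqrt V$,

$$\gamma^2H\le C\big(d^2/e^3+1\big)\le C\sqrt V .\qquad∎$$

## REFERENCES

Acharya, J., C. Daskalakis, and G. Kamath. 2015. "Optimal Testing for Properties of Distributions". In *Advances in Neural Information Processing Systems 28*.

Arias-Castro, E. 2012. "Detecting a Vector Based on Linear Measurements". *Electronic Journal of Statistics* 6:547–558.

Bettonvil, B., and J. P. C. Kleijnen. 1997. "Searching for Important Factors in Simulation Models with Many Factors: Sequential Bifurcation". *European Journal of Operational Research* 96(1):180–194.

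Birgé, L. 1987. "On the Risk of Histograms for Estimating Decreasing Densities". *The Annals of Statistics* 15(3):1013–1022.

Boucheron, S., O. Bousquet, and G. Lugosi. 2005. "Theory of Classification: A Survey of Some Recent Advances". *ESAIM: Probability and Statistics* 9:323–375.

Cheng, R. C., and W. Holland. 1997. "Sensitivity of Computer Simulation Experiments to Errors in Input Data". *Journal of Statistical Computation and Simulation* 57(1-4):219–241.

Efron, B. 2014. "Estimation and Accuracy After Model Selection". *Journal of the American Statistical Association* 109(507):991–1007.

Glynn, P. W., and H. Lam. 2018. "Constructing Simulation Output Intervals under Input Uncertainty via Data Sectioning". In *Proceedings of the 2018 Winter Simulation Conference*, 1551–1562.

Han, Q., T. Wang, S. Chatterjee, and R. J. Samworth. 2019. "Isotonic Regression in General Dimensions". *The Annals of Statistics* 47(5):2440–2471.

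Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58(301):13–30.

Lam, H. 2016. "Advanced Tutorial: Input Uncertainty and Robust Analysis in Stochastic Simulation". In *Proceedings of the 2016 Winter Simulation Conference*, 178–192.

Lam, H., and H. Qian. 2019. "Random Perturbation and Bagging to Quantify Input Uncertainty". In *Proceedings of the 2019 Winter Simulation Conference*.

Lam, H., and H. Qian. 2022. "Subsampling to Enhance Efficiency in Input Uncertainty Quantification". *Operations Research* 70(3):1891–1913.

Paninski, L. 2008. "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data". *IEEE Transactions on Information Theory* 54(10):4750–4755.

RoyChowdhury, A., and H. Lam. 2026. "Enhancing Statistical-Computational Balance in Uncertainty Quantification of Bagging: A Cheap Bootstrap Approach". arXiv:2610.16243.

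Song, E., and B. L. Nelson. 2015. "Quickly Assessing Contributions to Input Uncertainty". *IIE Transactions* 47(9):893–909.

Székely, G. J., and M. L. Rizzo. 2013. "Energy Statistics: A Class of Statistics Based on Distances". *Journal of Statistical Planning and Inference* 143(8):1249–1272.

Wager, S., T. Hastie, and B. Efron. 2014. "Confidence Intervals for Random Forests: The Jackknife and the Infinitesimal Jackknife". *Journal of Machine Learning Research* 15(1):1625–1651.

Zhou, Z., L. Mentch, and G. Hooker. 2021. "V-statistics and Variance Estimation". *Journal of Machine Learning Research* 22(287):1–48.
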